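\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\OU}{\mathbb{O}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{\bf Limit laws for the ranked set estimator of the mean past lifetime for every set size, with an application}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The empirical mean past lifetime (MPL) of a ranked set sample is known to be asymptotically Gaussian on compact intervals when the set size $k$ is fixed. This article removes both restrictions. For any set size and any number of cycles, including a single cycle, we find the limit law of the largest standardized error over the whole half-line. Under perfect or nearly perfect ranking it is a Gumbel law with effective length $(1+2/\alpha)\log n+\pi^{3/2}\sqrt{k}$, where $n$ is the sample size and $\alpha$ is the index of the parent distribution at zero. The order of ranking error that this law tolerates is shown to be sharp. For the fraction of random ranking model we determine the limit in every regime of the parameters, and two families of non-Gumbel laws appear. As an application, we construct simultaneous confidence bands for the MPL.
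\end{abstract}

\section{Introduction}\label{Sec1}
Let $X\geq0$ be a lifetime with cumulative distribution function (CDF) $F$. Its mean past lifetime (MPL) is
\[
K(t)=\E(t-X\mid X\leq t)=\frac{1}{F(t)}\int_0^tF(x)\,dx,\qquad F(t)>0.
\]
Estimation of $K$ under simple random sampling (SRS) was treated by \cite{Asadi} and \cite{Parvardeh}.

In ranked set sampling (RSS), due to \cite{McIntyre}, sets of $k$ units are ordered by judgement and one unit of each set is measured. After $m$ cycles there are $n=mk$ independent observations $X_{[r]j}$, $r\leq k$, $j\leq m$, where $X_{[r]j}$ has CDF $F_{[r]}$. The ranking is \emph{consistent} if $k^{-1}\sum_rF_{[r]}=F$. It is \emph{perfect} if $F_{[r]}$ is the CDF $F_{(r)}$ of the $r$th order statistic. We speak of a \emph{matrix ranking} \citep{BW} if $F_{[r]}=\sum_sp_{rs}F_{(s)}$ with $(p_{rs})$ doubly stochastic. In the \emph{fraction of random ranking} model, $F_{[r]}=pF_{(r)}+(1-p)F$. In the \emph{fraction of neighbor ranking} model, $p_{rs}=(1-p)/2$ for $|r-s|=1$ and $p_{rs}=0$ for $|r-s|>1$.

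\cite{Source} introduced the empirical RSS estimator $K_{RSS}$. Their Theorem 2 states that, for a fixed consistent ranking and $m\to\infty$, the process $\sqrt n(K_{RSS}-K)$ converges in $D([\tau,T])$ to a centered Gaussian process with an explicit variance function $\sigma^2_{RSS}$. The set size is also fixed in the limit theorems of \cite{Stokes}, \cite{Huang} and \cite{DZ} for the CDF, and of \cite{MRL} for the mean residual life. Under SRS, \cite{HW} and \cite{CZ} studied the mean residual life on the whole half-line. The Brownian time change used below is the MPL analogue of that of Hall and Wellner.

Here we assume only that $n\to\infty$; the values of $k$ and $m$ and the ranking may vary with $n$. The functional limit theorem extends to this setting by standard arguments. However, its limit is zero when $k\to\infty$ under good ranking, and no other normalization repairs this. We therefore standardize the error at each point and study
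\begin{equation}\label{M}
M_n=\sup_{t\geq X_{\min}}\frac{\sqrt n\,|K_{RSS}(t)-K(t)|}{\sigma_{RSS}(t)},
\end{equation}
where $X_{\min}$ is the smallest observation. The main results, Theorems \ref{main} and \ref{random}, give the limit law of $M_n$. Three effects that are familiar from other problems meet in this law. The left tail behaves as in the theorems of \cite{DE}, \cite{Eicker} and \cite{Jaeschke}. Good ranking creates about $\sqrt k$ nearly independent stretches, as a bandwidth does in \cite{BR}. Random misranking adds a weak long-range correlation, which produces mixed limits as in \cite{MY}. We know of no earlier limit law for \eqref{M}.

Section \ref{Sec2} contains the limit theorems. Section \ref{Sec3} compares RSS with SRS for large sets. Section \ref{Sec4} constructs confidence bands, and Section \ref{Sec5} concludes.

\section{The estimator and its limit laws}\label{Sec2}
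List the sample as $X_1,\ldots,X_n$, and let $F_{RSS}$ be its empirical CDF. The estimator is $K_{RSS}(t)=\int_0^tF_{RSS}(x)dx/F_{RSS}(t)$, and all rankings below are consistent. Let $Q$ be the quantile function of $F$. By the randomized probability transform, $X_i=Q(U_i)$, where the $U_i$ are independent and their laws average to the uniform law. Put
\[
\mu(u)=\frac1u\int_0^uQ,\qquad \kappa=Q-\mu,\qquad g_u(w)=\{\mu(u)-Q(w)\}\I(w\leq u),\qquad S(u)=\sum_{i=1}^ng_u(U_i).
\]
Then $\mu'=\kappa/u$, $\E S(u)=0$ and
\begin{equation}\label{id}
nF_{RSS}(t)\{K_{RSS}(t)-K(t)\}=S(F(t)).
\end{equation}
Let $\Gamma$ be the covariance function of $S/\sqrt n$ and $V(u)=\Gamma(u,u)$. The variance function of \cite{Source} is $\sigma^2_{RSS}(t)=V(F(t))/F(t)^2$. Under SRS, direct calculation gives the covariance
\[
\Gamma_0(a,b)=V_0(a\wedge b),\qquad V_0(u)=\int_0^u\kappa^2 .
\]
If $g$ is a linear combination of the $g_u$, and $\E_r$ is expectation in rank $r$, ranking reduces the variance from $\int g^2$ by $k^{-1}\sum_r(\E_rg)^2$. Each rank gives mass at most $ku$ to $(0,u]$. Hence, by the Cauchy--Schwarz inequality, in the positive semidefinite order,
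\begin{equation}\label{order}
\Gamma\preceq\Gamma_0,\qquad\text{and}\qquad \Gamma_0-\Gamma\preceq ku\,\Gamma_0\quad\text{on }(0,u].
\end{equation}
Let $Y$ be a continuous centered Gaussian process with covariance $\Gamma$. When $F$ is continuous, $V$ is positive and continuous, and we define
\[
T_n=\frac{S}{\sqrt{nV}},\qquad \xi=\frac{Y}{\sqrt V},\qquad \ell(I)=\int_I\frac{dV_0}{V}.
\]
We call $\ell(I)$ the \emph{length} of $I$. The letters $c,C$ denote positive constants, $\phi$ is the standard normal density, and $\OU$ is the stationary Gaussian process with covariance $e^{-|h|/2}$. Besides the inequalities of Slepian, Sudakov--Fernique, Anderson and Borell, we use three published results.

\begin{itemize}
\item[(F1)] For fixed $h>0$, $\Pb(\sup_{[0,h]}\OU>x)\sim\frac h2x\phi(x)$ as $x\to\infty$ \citep{Pickands}. If $x\to\infty$ and $Lx\phi(x)\to\nu\in[0,\infty)$, then $\Pb(\sup_{[0,L]}|\OU|\leq x)\to e^{-\nu}$ \citep{DE}.
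\item[(F2)] Symmetric convex sets are positively correlated under every centered Gaussian law \citep{Royen}.
\item[(F3)] Let $Z_i\in\mathbb R^D$, $D\geq3$, be independent and centered, with $|Z_{ij}|\leq\delta$ and $\sum_i\Var Z_{ij}=1$. Let $Z$ be centered Gaussian with the covariance of $\sum_iZ_i$. If $\delta^2\log^7D\to0$, the probabilities of rectangles under $\sum_iZ_i$ and $Z$ differ by $o(1)$, uniformly. Also, $\max_j|Z_j|$ falls in any interval of width $\eta$ with probability at most $C\eta\sqrt{\log D}$.
\end{itemize}
Fact (F3) follows from Theorem 2.1 and Lemma A.1 (Nazarov's inequality) of \cite{CCK}, with their $\bar L_n=\delta\sqrt n$. The truncation term of that theorem vanishes for the $Z_i$, and is at most $CD\exp\{-c(\delta^2\log D)^{-2/3}\}$ for their Gaussian copies.

\subsection{Arbitrary consistent rankings}

\begin{lemma}\label{max}
For a function $\psi$ on $(0,1)$ and $q\geq2$,
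\[
\Big\|\sup_\rho\Big|\sum_i(\rho\psi)(U_i)-n\int\rho\psi\Big|\Big\|_q\leq C\big(\sqrt{qn}\,\|\psi\|_2+q\|\psi\|_\infty\big),
\]
where $\rho$ ranges over nonincreasing functions with values in $[0,1]$. For $q=2$ the last term can be omitted.
\end{lemma}

\begin{proof}
By convexity, it suffices to consider indicators $\rho$ of initial intervals. After symmetrization and conditioning on the $U_i$, the sums are the partial sums of a Rademacher series. The inequalities of L\'evy and Khintchine give the bound $C\sqrt q\,\|\sum_i\psi(U_i)^2\|_{q/2}^{1/2}$. Now apply Bernstein's inequality, or compute the mean if $q=2$.
\end{proof}

We first record the extension of the functional limit theorem.

\begin{theorem}\label{fclt}
Let $\E X^2<\infty$ and $F(\tau)>0$. For any sequence of consistent rankings with $n\to\infty$, the bounded Lipschitz distance between the laws of $\sqrt n(K_{RSS}-K)$ and $Y(F)/F$, in the uniform norm on $[\tau,\infty)$, tends to zero. On $[\tau,T]$ no moment is needed.
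\end{theorem}

\begin{proof}
Let $e_\psi(u)=n^{-1/2}\{\sum_i\psi(U_i)\I(U_i\leq u)-n\int_0^u\psi\}$. Then $S/\sqrt n=\mu e_1-e_Q$, and $\mu$ is bounded and uniformly continuous. For bounded $\psi$, apply Lemma \ref{max} with $q=4$ on consecutive intervals of width $h$. The fourth moment of the $h$-modulus of continuity of $e_\psi$ is then $O(h)+o(1)$. The case $q=2$ shows that $e_{(Q-A)_+}$ is uniformly small for large $A$. Thus $S/\sqrt n$ is asymptotically equicontinuous, and so is $Y$ by \eqref{order}.

Every subsequence has a further subsequence on which $\Gamma$ converges uniformly. Along it, the Lindeberg theorem gives $S/\sqrt n$ and $Y$ the same limit. Conclude by \eqref{id} and $\sup|F_{RSS}-F|\to0$ in probability. On $[\tau,T]$, replace $Q$ by $Q\wedge T$.
\end{proof}

The next theorem works on the scale of the actual standard deviation, which may tend to zero.

\begin{theorem}\label{univ}
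Let $F$ be continuous, and take any sequence of consistent rankings. Let $I_n\subset(0,1)$ be compact intervals with
\[
\delta_n^2\log^7\{2+\ell(I_n)\}\to0,\qquad\text{where }\ \delta_n=\sup_{I_n}Q/\sqrt{nV}.
\]
Then the Kolmogorov distance between the laws of $\sup_{I_n}|T_n|$ and $\sup_{I_n}|\xi|$ tends to zero. If $x_n\to\infty$ and $\limsup\ell(I_n)x_n\phi(x_n)\leq\nu$, then
\[
\liminf\Pb\big(\sup\nolimits_{I_n}|T_n|\leq x_n\big)\geq e^{-\nu}.
\]
\end{theorem}

\begin{proof}
Let $[a,b]$ have length at most $h\leq1/4$, and let $\bar V$ be the maximum of $V$ on it. Then $V_0(b)-V_0(a)\leq h\bar V$. By \eqref{order} and the triangle inequality,
\begin{equation}\label{slow}
(1-\sqrt h)^2\,\bar V\leq V\leq\bar V\quad\text{on }[a,b].
\end{equation}
For $a\leq u\leq b$,
\[
(g_u-g_a)(w)=\{\mu(u)-\mu(w\vee a)\}_+-\kappa(w)\I(a<w\leq u).
\]
Each term is its value at $u=b$ times a nonincreasing function of $w$ with values in $[0,1]$. At $u=b$ both are bounded by $Q(b)$ and have $L^2$ norm at most $2\{V_0(b)-V_0(a)\}^{1/2}$; for the first term this is Hardy's inequality. Lemma \ref{max}, Bernstein's inequality for $S(a)$, and \eqref{slow} give
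\begin{equation}\label{osc}
\|T_n(a)\|_q\leq C(\sqrt q+q\delta),\qquad
\big\|\sup\nolimits_{[a,b]}|T_n-T_n(a)|\big\|_q\leq C(\sqrt{qh}+q\delta),
\end{equation}
where $\delta=\sup_{[a,b]}Q/\sqrt{nV}$. By comparison with Brownian motion, $\xi$ satisfies \eqref{osc} with $\delta=0$.

Choose $N\to\infty$ with $N\geq\ell(I_n)$ and $\delta_n^2\log^7N\to0$. Cut $I_n$ into at most $N^2+1$ pieces of length at most $1/N$. By \eqref{osc} with $q=\log N$, the largest oscillation of $T_n$ or $\xi$ on a piece is $o_P((\log N)^{-1/2})$. Fact (F3), applied at the endpoints, proves the first assertion.

For $u<w$ in a block of length at most $h$,
\[
\E\{\xi(w)-\xi(u)\}^2\leq\frac{V_0(w)-V_0(u)}{\sqrt{V(u)V(w)}}\leq\frac{\ell([u,w])}{(1-\sqrt h)^2}.
\]
By Slepian's inequality and (F1), $|\xi|$ exceeds $x$ on the block with probability at most $\{1+O(\sqrt h)+o(1)\}hx\phi(x)$, uniformly over rankings. Multiply over the blocks by (F2), and let $h\downarrow0$.
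\end{proof}

The last argument and a union bound also give, for every interval $I$,
\begin{equation}\label{tail}
\Pb\big(\sup\nolimits_I|\xi|>x\big)\leq C\{1+\ell(I)\}x\phi(x),\qquad x\geq1.
\end{equation}

\subsection{Perfect ranking}
From now on $F$ is fixed and satisfies the following condition.
\begin{itemize}
\item[(A)] The support of $F$ is an interval with left endpoint $0$, and the density $f$ is positive and continuous in its interior. Moreover, $tf(t)/F(t)\to\alpha\in(0,\infty)$ as $t\downarrow0$, the ratio $tf(t)/\{1-F(t)\}$ is bounded away from zero near the right endpoint, and $\E X^2<\infty$.
\end{itemize}
This covers the exponential, Weibull, gamma and beta laws, and the Lomax laws with finite variance. Put $\gamma=1+2/\alpha$. Condition (A) gives $u(1-u)Q'\leq CQ$ and $\kappa\asymp Q$ on $(0,1)$. By Karamata's theorem, $V_0\sim u\kappa^2/\gamma$ as $u\downarrow0$, and $V_0$ is regularly varying there with index $\gamma$. Finally, $Q^2u(1-u)/V_0$ is bounded and tends to zero as $u\uparrow1$.

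For any fixed consistent ranking, $V/V_0$ is positive and continuous on $(0,1]$, and tends to one at zero by \eqref{order}. Hence
\begin{equation}\label{fixed}
V\geq cV_0\quad\text{for a fixed ranking.}
\end{equation}

A star marks quantities under perfect ranking. Let $H_r$ be the CDF of $U_{(r)}\sim\mathrm{Beta}(r,k+1-r)$, and let $\mathbb B_r$ be independent Brownian bridges. We may take
\[
Y_*=A-\kappa G,\qquad G=k^{-1/2}\sum_r\mathbb B_r(H_r),\qquad A(u)=\int_0^uG\,dQ .
\]
Write $v(u)=\Var G(u)$ and $s=s(u)=\sqrt{ku(1-u)}$.

\begin{lemma}\label{var}
The following hold uniformly in $k$ and $u$.
\begin{itemize}
\item[(a)] $\E\sup_{(0,u]}|A|\leq CQ(u)/\sqrt k$. If $s\geq1$, then
\[
v=\sqrt{\frac{u(1-u)}{\pi k}}\,\{1+O(s^{-1})\},\qquad V_*=\kappa^2v\,\{1+O(s^{-1/2})\}.
\]
\item[(b)] $V_*\geq cQ^2u(1-u)/(1+s)$.
\item[(c)] Let $k\geq2$ and $0<\rho\leq1$. If $V\geq\max(V_*,\rho)$ on $[1-1/k,1)$, this interval has length at most $C\log(e/\rho)$. Moreover, $V_*\geq ck^{-4}$ on it.
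\end{itemize}
\end{lemma}

\begin{proof}
(a) If $N,N'$ are independent $\mathrm{Bin}(k,u)$ variables, then
\[
kv=\sum_rH_r(1-H_r)=\E(N-N')_+=s/\sqrt\pi+O(1),
\]
by the Berry--Esseen bound in the Wasserstein distance. The Poincar\'e inequality for the beta law reads $\Var\psi(U_{(r)})\leq(k+1)^{-1}\E\{U_{(r)}(1-U_{(r)})\psi'(U_{(r)})^2\}$. Averaging over $r$ gives
\[
\Var\{A(b)-A(a)\}\leq k^{-1}\int_a^bu(1-u)Q'(u)^2du\leq C\{Q(b)^2-Q(a)^2\}/k .
\]
The bound on $\sup|A|$ follows from the Sudakov--Fernique inequality. Also, $|\sqrt{V_*}-\kappa\sqrt v|\leq CQ/\sqrt k$, which gives the expansion of $V_*$.

(b) By (a) and \eqref{fixed}, we may assume that $s$ is bounded and $k$ is large. If $u\leq C/k$, the density of $U_{(1)}$ is at least $ck$ on $(0,u]$. Hence $\Var g_u(U_{(1)})\geq ckV_0(u)$. If $1-u\leq C/k$, the density of $U_{(k)}$ is at least $ck$ on $[2u-1,1]$. Here $g_u\leq-cQ(u)$ on $[2u-1,u]$ and $g_u=0$ on $(u,1]$. Hence $\Var g_u(U_{(k)})\geq ck(1-u)Q(u)^2$.

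(c) Put $a=1-1/k$ and $\Psi(u)=\rho+\int_a^u\{Q-Q(a)\}^2$. The variable $U_{(k)}$ lies below $a$ with probability at least $1/4$, and has density at least $k/e$ above $a$. Comparing two independent copies gives $V\geq c\Psi$. By (b), also $V\geq c\max\{Q(a)^2(1-u),\rho\}$. Since $\kappa^2\leq2\Psi'+2Q(a)^2$ and $Q(a)^2\leq Ck$, integration proves the first claim. For the second, let $k$ be large. The density of $U_{(\lceil k/2\rceil)}$ is at least one on an interval of width $1/k$ around $1/2$, where $Q'\geq c$. This rank alone contributes $ck^{-4}$.
\end{proof}

In particular,
\begin{equation}\label{dens}
d\ell_*\leq C\,\frac{1+s}{u(1-u)}\,du,\qquad\text{and}\qquad \frac{V_*}{V_0}\leq\frac Cs\cdot\frac{Q^2u(1-u)}{V_0}\leq\frac{C'}{s}\quad\text{if }s\geq1.
\end{equation}

\begin{lemma}\label{bulk}
Let $J_n=[a_n,b_n]$, with $b_n/a_n$ and $1/(1-b_n)$ bounded and $s_n=\sqrt{ka_n}\to\infty$. Let $x\to\infty$ with $s_nx\phi(x)\asymp1$. Let $\beta_n^\pm$ be uniformly bounded functions on $J_n$ such that the functions $\beta^\pm_n(a_n\,\cdot)$ are equicontinuous. Then
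\[
\Pb\Big(-x-\frac{\beta_n^-}{x}\leq\xi_*\leq x+\frac{\beta_n^+}{x}\text{ on }J_n\Big)
=\exp\Big\{-x\phi(x)\int_{J_n}\frac{e^{-\beta_n^+}+e^{-\beta_n^-}}{2}\sqrt{\frac{\pi k}{u(1-u)}}\,du\Big\}+o(1).
\]
Moreover, $\xi_*$ is uniformly within $o_P(1/x)$ on $J_n$ of a process that does not involve $\mathbb B_1$.
\end{lemma}

\begin{proof}
Note that $x^2\sim2\log s_n$. Put $\zeta=G/\sqrt v$. Lemma \ref{var}(a) and \eqref{tail} give $\sup_{J_n}|\xi_*+\zeta|=O_P(xs_n^{-1/2})$. The contribution of $\mathbb B_1$ to $\zeta$ is $O_P(e^{-s_n^2/2})$. This proves the last claim, and by symmetry it remains to treat $\zeta$. In this proof we measure distances by $du/v$, so that $J_n$ has size $O(s_n)$.

Cut $J_n$ into long blocks of size $\log^2s_n$, separated by gaps of size $\log s_n$. For a small fixed $h$, cut each long block into short blocks of size $h$, separated by gaps of size $h^2$. For $u<w$,
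\[
\Var\{G(w)-G(u)\}=w-u-k^{-1}\sum_r\{H_r(w)-H_r(u)\}^2 .
\]
On $J_n$ we have $\max_rH_r'\leq Ck/s_n\leq C'/v$ and $|v'|\leq1$. So points at distance $\Delta\leq h$ satisfy $\E\{\zeta(w)-\zeta(u)\}^2=\Delta\{1+O(h)\}$. By Slepian's inequality in both directions and (F1), the upper boundary is crossed on a given short block with probability
\[
\{1+O(h)+o(1)\}\,\tfrac h2\,x\phi(x)e^{-\beta_n^+},
\]
and likewise for the lower boundary. The same comparison shows that all gaps and leftover pieces together contribute probability $O(h)+o(1)$.

The covariance $k^{-1}\sum_rH_r(u)\{1-H_r(w)\}$ is nonnegative and decreasing in $w\geq u$, and $v$ varies by a factor $1+o(1)$ on a long block. Hence correlations between different short blocks of one long block lie in $[0,1-h^2/4]$. Apply Borell's inequality to $\pm\zeta(u)\pm\zeta(w)$. Any two distinct crossing events in a long block then have joint probability at most $\phi(x)e^{-c_hx^2}$, for some $c_h>0$. There are $O(x^8)$ such pairs. By Bonferroni's inequalities, the crossing probability of a long block is asymptotic to the sum over its short blocks and the two boundaries.

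Finally, assign to each long block the ranks $r$ for which $r/k$ lies in the block or within a third of a gap from it. These sets of ranks are disjoint. Let $b$ be the right end of the block and $r_+$ its largest rank. By comparison with Brownian motion, the higher ranks contribute to $G$ on the block a process with expected supremum norm at most
\[
C\Big\{k^{-1}\sum_{r>r_+}H_r(b)\Big\}^{1/2}=C\big\{k^{-1}\E(\mathrm{Bin}(k,b)-r_+)_+\big\}^{1/2}\leq C\sqrt v\,e^{-c\log^2s_n}.
\]
The last step is Bernstein's inequality, since $r_+-kb\geq cs_n\log s_n$. The lower ranks are treated in the same way. Deleting the unassigned ranks therefore changes $\zeta$ on a block by more than $x^{-2}$ with probability $o(\phi(x))$. After deletion the long blocks are independent. Multiply their probabilities, use Lemma \ref{var}(a), and let $h\downarrow0$.
\end{proof}

\subsection{The whole half-line}
Define
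\[
x(L,y)=(2\log L+\log\log L-\log\pi+2y)^{1/2},
\]
so that $x=x(L,y)$ satisfies $Lx\phi(x)\to e^{-y}$ as $L\to\infty$. We measure the error of a matrix ranking by
\[
d=\max_j\sum_{r\leq j<s}p_{rs},
\]
the largest expected number of units per cycle that are misplaced in one direction across a boundary between ranks.

\begin{theorem}\label{main}
Assume (A), let $n=mk\to\infty$ in any manner, and put
\[
L_n=\Big(1+\frac2\alpha\Big)\log n+\pi^{3/2}\sqrt k .
\]
For every sequence of matrix rankings and every real $y$,
\begin{equation}\label{lower}
\liminf\Pb\{M_n\leq x(L_n,y)\}\geq\exp(-e^{-y}).
\end{equation}
If
\begin{equation}\label{cond}
\min\Big\{\frac{\sqrt k}{\log n},\ \frac{d\log k}{\sqrt k}\Big\}\to0,
\end{equation}
then
\begin{equation}\label{gumbel}
\Pb\{M_n\leq x(L_n,y)\}\to\exp(-e^{-y}).
\end{equation}
In particular, \eqref{gumbel} holds with no restriction on $k$ and $m$ under perfect ranking and under the fraction of neighbor ranking model. It also holds for every fixed consistent ranking.
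\end{theorem}

\begin{proof}
Write $x=x(L_n,y)$, $u_n=x^{32}/n$ and $I_n=[u_n,1-u_n]$. For a matrix ranking, Jensen's inequality gives $\Gamma\succeq\Gamma_*$. In view of \eqref{fixed}, we have $V\geq cV_*$ in all cases. A change of $x$ by $o(1/x)$ amounts to a change of $y$ by $o(1)$, so errors of this size can be ignored.

\emph{Step 1: reduction to $\sup_{I_n}|\xi|$.} Since $k\leq n$, Lemma \ref{var}(b) gives
\begin{equation}\label{jump}
\frac{Q^2}{nV}\leq C\,\frac{1+\sqrt{nu(1-u)}}{nu(1-u)} .
\end{equation}
Thus $\delta_n^2=O(x^{-16})$ on $I_n$. By \eqref{dens}, $\log\ell(I_n)=O(x^2)$, so Theorem \ref{univ} applies on $I_n$.

Fix a small $\eta>0$. On $[\eta/n,u_n]$ and $[1-u_n,1-\eta/n]$, the ratio \eqref{jump} is bounded and the length is $O(x^{16})$. By \eqref{osc} with $q=20$, the supremum of $|T_n|$ there is $O_P(x^{4/5})$. With probability at least $1-\eta$, no $U_i$ lies below $\eta/n$.

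The event $\mathcal E$ that no $U_i$ exceeds $1-\eta/n$ also has probability at least $1-\eta$. On $\mathcal E$, for $u\geq1-\eta/n$,
\[
S(u)=n\mu(u)-\sum_iX_i=c(u)+D,
\]
where $c(u)$ is deterministic, $D$ does not depend on $u$, and $\E(D\mid\mathcal E)=0$. Since $nV(u)\geq(1-\eta)\{c(u)^2+\E(D^2\mid\mathcal E)\}$, the supremum of $|T_n|$ over this range is $O_P(1)$ on $\mathcal E$.

Lemma \ref{max} with $q=2$, summed over dyadic ranges, gives $\E\sup_{F\geq a}|F_{RSS}/F-1|\leq C(na)^{-1/2}$. So $F/F_{RSS}$ is uniformly $1+O_P(x^{-16})$ when $F\geq u_n$, and uniformly $O_P(1)$ for $t\geq X_{\min}$. By \eqref{id}, we may now replace $M_n$ by $\sup_{I_n}|\xi|$.

\emph{Step 2: the left tail.} Let $\mathcal L=[u_n,x^{-8}/k]$, which may be empty. Take a centered Gaussian process $Y'$, independent of $Y$, with covariance $\Gamma_0-\Gamma$. Then $(Y+Y')/\sqrt{V_0}$ has the law of $\OU(\log V_0)$, whose expected supremum norm on $\mathcal L$ is $O(x)$. By \eqref{order},
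\[
\E\sup\nolimits_{\mathcal L}|Y'|/\sqrt{V_0}=O(x^{-3}),\qquad V/V_0=1+O(x^{-8})\ \text{ on }\mathcal L.
\]
So $\xi=\OU(\log V_0)+o_P(1/x)$ on $\mathcal L$. By regular variation, the increment of $\log V_0$ over $\mathcal L$ is $\gamma\log m+o(\log n)$. Fact (F1) gives
\begin{equation}\label{left}
\Pb\big(\sup\nolimits_{\mathcal L}|\xi|\leq x\big)=\exp\{-e^{-y}\gamma(\log m)/L_n\}+o(1).
\end{equation}
Since $k^{-1}\sum_{r\geq2}H_r'(u)\leq ku$, the same comparison shows that $\xi_*$ is within $o_P(1/x)$ on $\mathcal L$ of a process involving only $\mathbb B_1$.

\emph{Step 3: proof of \eqref{lower}.} By \eqref{order}, $[u_n,\eta/k]$ has length at most $(1-\eta)^{-1}\{\gamma+o(1)\}\log n$. For a fixed ranking, the rest has bounded length by \eqref{fixed}. For a matrix ranking we have $\ell\leq\ell_*$. By Lemma \ref{var}(a), the set $\{s\geq1/\eta\}$ then has length at most
\[
\{1+O(\sqrt\eta)\}\int_0^1\sqrt{\frac{\pi k}{u(1-u)}}\,du=\{1+O(\sqrt\eta)\}\pi^{3/2}\sqrt k .
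\]
What remains has length $O(\log2k)=o(L_n)$, by \eqref{dens} and Lemma \ref{var}(c). Hence $\ell(I_n)\leq\{1+o(1)\}L_n$, and Theorem \ref{univ} gives \eqref{lower}.

\emph{Step 4: the reverse inequality.} We argue along subsequences. If $\sqrt k=o(\log n)$, then \eqref{left} suffices. Otherwise we may assume that $\sqrt k\geq c\log n$ and $d\log k/\sqrt k\to0$, and then $x^2\sim\log k$.

Put $h_r=\E g_u(U_{(r)})$. Then $|h_r|\leq Q(u)$, and $\sum_j|h_{j+1}-h_j|$ is at most the total variation of $g_u$, which is at most $2Q(u)$. A doubly stochastic matrix moves equal mass in the two directions across each boundary. Therefore
\[
0\leq V-V_*\leq k^{-1}\sum_{r,r'}p_{rr'}(h_r-h_{r'})^2\leq8dQ^2/k .
\]
So $V/V_*=1+o(x^{-2})$ on $[\eta,1-\eta]$, and the same holds on $\mathcal L$ by \eqref{order}. Anderson's inequality gives
\[
\Pb\big(\sup\nolimits_{I_n}|\xi|\leq x\big)\leq\Pb\big(|\xi_*|\leq x+o(1/x)\text{ on }\mathcal L\cup[\eta,1-\eta]\big).
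\]
By Step 2 and Lemma \ref{bulk}, the two ranges are asymptotically independent. The right side therefore equals
\[
\exp\Big[-\frac{e^{-y}}{L_n}\Big\{\gamma\log m+\int_\eta^{1-\eta}\sqrt{\frac{\pi k}{u(1-u)}}\,du\Big\}\Big]+o(1).
\]
Since $\log k=o(L_n)$, letting $\eta\downarrow0$ completes the proof.
\end{proof}

We next solve the fraction of random ranking model completely. For $0\leq\theta<\infty$, put
\[
z_\theta(u)=\frac{\theta\sqrt\pi\,V_0(u)}{\kappa(u)^2\sqrt{u(1-u)}},\qquad
\Omega_\theta=\int_0^1e^{-z_\theta/2}\cosh\{\sqrt{z_\theta}\,\OU(\log V_0)\}\frac{du}{\pi\sqrt{u(1-u)}},
\]
and let
\[
\Omega_\infty=\int_0^\infty e^{-z/2}\cosh\{\sqrt z\,\OU(2\gamma\log z)\}\,dz .
\]
The last integral is finite almost surely, by the law of the iterated logarithm.

\begin{theorem}\label{random}
Assume (A) and the fraction of random ranking model, with $k$, $m$ and $p\in[0,1]$ arbitrary and $n\to\infty$. Put $\eps=1-p^2$ and suppose that $\eps\sqrt k\log k\to\theta\in[0,\infty]$. Define
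\[
R_n=\begin{cases}\pi^{3/2}\sqrt k,&\theta<\infty,\\ \gamma/\{\eps\log(e/\eps)\},&\theta=\infty,\end{cases}
\qquad L_n=\gamma\log n+R_n,
\]
and suppose that $R_n/L_n\to\lambda$. Then
\[
\Pb\{M_n\leq x(L_n,y)\}\to\E\exp\{-e^{-y}(1-\lambda+\lambda\Omega_\theta)\}.
\]
\end{theorem}

Every sequence of designs has a subsequence of this form. For fixed $p<1$ the theorem gives the Gumbel law with length $\gamma\log n$, whatever the set size.

The theorem also shows that \eqref{cond} is sharp. If $0<\theta<\infty$, then $\E\Omega_\theta=1$, and $\Omega_\theta$ is not constant, because the values of its integrand have positive covariances. For $\lambda>0$, Jensen's inequality shows that \eqref{gumbel} fails. Since $d\asymp(1-p)k$, this can happen with both ratios in \eqref{cond} converging to arbitrarily small positive constants.

\begin{proof}
Keep the notation $x$, $I_n$ and $\mathcal L$, with the present $L_n$. The mean of $g_u$ in rank $r$ is $p$ times its value under perfect ranking. So $\Gamma=\eps\Gamma_0+(1-\eps)\Gamma_*$, and we may take $Y=\sqrt\eps\,W(V_0)+\sqrt{1-\eps}\,Y_*$, with $W$ an independent Brownian motion. Thus
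\begin{equation}\label{mix}
\xi=\frac{\xi_*+\sqrt\omega B}{\sqrt{1+\omega}},\qquad B=\frac{W(V_0)}{\sqrt{V_0}},\qquad\omega=\frac{\eps V_0}{(1-\eps)V_*},
\end{equation}
with $\xi=B$ if $\eps=1$. We have $\ell(I_n)\leq C\min\{\log n+\sqrt k,\ \eps^{-1}\log n\}$, so again $\log\ell(I_n)=O(x^2)$. Steps 1 and 2 of the preceding proof therefore apply.

Where $z=x^2\omega$ is bounded, the inequality $|\xi|\leq x$ has the form in Lemma \ref{bulk}, given $W$, with
\begin{equation}\label{beta}
\beta^\pm=z/2\mp\sqrt zB+o(1),\qquad\tfrac12(e^{-\beta^+}+e^{-\beta^-})=e^{-z/2}\cosh(\sqrt zB)+o(1).
\end{equation}

\emph{Case $\theta<\infty$.} If $\lambda=0$, Theorem \ref{main} applies. If $\lambda>0$, then $x^2\sim\log k$, and $x^2\omega\to z_\theta$ uniformly on $J=[\eta,1-\eta]$ by Lemma \ref{var}(a). The complement of $\mathcal L\cup J$ in $I_n$ has length $O(\sqrt{\eta k})+o(L_n)$, so by \eqref{tail} it is negligible as $\eta\downarrow0$.

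On $J$, replace $W$ by its increment after time $V_0(x^{-8}/k)$. This changes $B$ by $o_P(1)$. The two ranges then involve disjoint increments of $W$ and, up to $o_P(1/x)$, disjoint sets of bridges. Now use \eqref{left} on $\mathcal L$, and Lemma \ref{bulk} with \eqref{beta} on $J$. Take expectations and let $\eta\downarrow0$.

\emph{Case $\theta=\infty$.} Here $k\to\infty$, $\log(e/\eps)=O(\log L_n)$ and $1/(\eps x^2)=O(R_n)$. Put $\tilde z=\eps x^2s$ and $\eta=2^{-j_0}$, with $j_0$ large. We divide $I_n\setminus\mathcal L$ into four parts.

(i) The points with $\tilde z<\eta$ or $s<1$. By \eqref{dens} and Lemma \ref{var}(c) with $\rho=c\eps$, their length is $O(\eta R_n)+o(L_n)$. They are negligible as $\eta\downarrow0$.

For the other parts, let $P_j=\{2^j\leq\tilde z<2^{j+1},\ s\geq1\}$. By \eqref{dens}, $\ell_*(P_j)\leq C2^jR_n$ and $x^2\omega\geq c2^j$ on $P_j$. Also, $P_j$ consists of at most two intervals, over each of which $\log V_0$ has a bounded increment. By \eqref{tail}, outside an event of probability $O(\sum_{j\geq j_0}j2^je^{-2j})$,
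\begin{equation}\label{good}
|\xi_*|\leq x+2j/x\quad\text{and}\quad|B|\leq j\quad\text{on }P_j,\text{ for all }j\geq j_0 .
\end{equation}

(ii) The points with $\tilde z\geq x^8$, which form an interval $\mathcal R$, possibly empty. There \eqref{mix} and \eqref{good} give
\[
|\xi-B|\leq|\xi_*|/\sqrt\omega+|B|/\omega=O(x^{-2}).
\]
The increment of $\log V_0$ over $\mathcal R$ is $\gamma\log k+o(\log n)+O(\log(x/\eps))=\gamma\log k+o(L_n)$. This remains true when $\mathcal R$ is empty. By (F1) and \eqref{left}, the product of the non-crossing probabilities of $\mathcal L$ and $\mathcal R$ tends to $\exp\{-e^{-y}(1-\lambda)\}$.

(iii) The remaining points with $1/\eta\leq\tilde z<x^8$. Here $j=O(\log x)$. For large $j_0$ and $n$, we therefore have $12j\leq\min(x\sqrt\omega,x)$, and so
\[
2j/x+j\sqrt\omega\leq x\min(\omega,\sqrt\omega)/3\leq x(\sqrt{1+\omega}-1).
\]
Thus \eqref{good} excludes a crossing in this part.

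(iv) The remaining points, which have $\eta\leq\tilde z<1/\eta$. If $\lambda=0$, their length is $o(L_n)$. Let $\lambda>0$. Then $\eps\to0$, $x^2\sim2\log(1/\eps)$ and $\eps x^2\sqrt k\to\infty$. So these points form one interval tending to $1$ and one interval $J$ tending to $0$.

On the first interval, $x^2\omega\to\infty$ by \eqref{dens}, because $Q^2(1-u)\to0$. Moreover, $|\xi_*|\leq x+O_P(1/x)$ and $|B|=O_P(1)$ there. The calculation in (iii) excludes a crossing with probability tending to one.

On $J$, use the variable $z=\eps x^2\sqrt{\pi ku}/\gamma$. Lemma \ref{var}(a) and regular variation give, uniformly,
\[
x^2\omega=z+o(1),\qquad\log V_0=c_n+2\gamma\log z+o(1),\qquad x\phi(x)\sqrt{\frac{\pi k}{u(1-u)}}\,du=\{\lambda e^{-y}+o(1)\}\,dz,
\]
for some constants $c_n$. Since $\OU$ is stationary, Lemma \ref{bulk} and \eqref{beta} show that the non-crossing probability of $J$ tends to $\E\exp(-\lambda e^{-y}\Omega_\infty)$ as $n\to\infty$ and then $\eta\downarrow0$.

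It remains to check that $\mathcal L$, $J$ and $\mathcal R$ are asymptotically independent. On $J$, replace $W$ by its increment as in the first case. If $\mathcal R$ is nonempty, let $u'<1/2$ satisfy $\tilde z(u')=x^4$, and replace $W$ on $\mathcal R$ by its increment after time $V_0(u')$. This changes $B$ by $O_P(x^{-4})$. The three ranges now involve disjoint increments of $W$ and, up to $o_P(1/x)$, disjoint sets of bridges. Multiplying the three probabilities completes the proof.
\end{proof}

\section{Comparisons}\label{Sec3}
The ratio of the SRS and RSS variance functions is $ARE(t)=V_0(F(t))/V(F(t))$. \cite{Source} proved that $ARE(t)\geq1$. For large sets its size can be found exactly. Let $\sigma^2(t)=\Var(X\mid X\leq t)$.

\begin{theorem}\label{are}
Assume (A) and perfect ranking. Let $k\to\infty$, with $m\geq1$ arbitrary, and let $0<F(\tau)<F(T)<1$. For $t\in[\tau,T]$,
\[
ARE(t)\sim\frac{\sigma^2(t)}{K(t)^2}\sqrt{\frac{\pi kF(t)}{1-F(t)}},\qquad
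n^{1/2}k^{1/4}\{K_{RSS}(t)-K(t)\}\xrightarrow{d}N\Big(0,\ K(t)^2\sqrt{\frac{1-F(t)}{\pi F(t)^3}}\Big).
\]
The supremum in \eqref{M}, restricted to $[\tau,T]$, satisfies \eqref{gumbel} with
\[
L_n=2\sqrt{\pi k}\,\big\{\arcsin\sqrt{F(T)}-\arcsin\sqrt{F(\tau)}\big\}.
\]
Consequently, no sequence $c_n$ makes $c_n(K_{RSS}-K)$ converge in $D([\tau,T])$ to a nonzero limit.
\end{theorem}

\begin{proof}
The first formula is Lemma \ref{var}(a), since $V_0(F(t))=F(t)\sigma^2(t)$ and $\kappa(F(t))=K(t)$. On $[F(\tau),F(T)]$ we have $\delta_n^2=O(k^{-1/2})$ and $\ell=O(\sqrt k)$. The Lindeberg theorem gives the normal limit, while Theorem \ref{univ} and Lemma \ref{bulk} give the Gumbel limit. Tightness would force $c_n=O(n^{1/2}k^{1/4}/\sqrt{\log k})$, and then every marginal tends to zero.
\end{proof}

In the fraction of random ranking model with fixed $p<1$, the identity $V=\eps V_0+(1-\eps)V_*$ gives $ARE(t)\to1/(1-p^2)$ instead.

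\section{Simultaneous confidence bands for the mean past lifetime}\label{Sec4}
\cite{Source} illustrate their estimator by pointwise intervals for the mean time between HIV infection and diagnosis. Theorem \ref{main} provides a band that covers the curve simultaneously.

Let $m\geq2$, and let $X_{1:n}\leq\cdots\leq X_{n:n}$ be the ordered data. Let $\hat V(t)$ be the average over $r$ of the unbiased sample variances of
\[
\{t-X_{[r]j}-K_{RSS}(t)\}\,\I(X_{[r]j}\leq t),\qquad j=1,\ldots,m.
\]
Put $j_n=\lceil\log^8n\rceil$ and $\hat L=\log n+2\log(X_{\lceil n/2\rceil:n}/X_{1:n})+\pi^{3/2}\sqrt k$.

\begin{theorem}\label{band}
Assume (A), and let $n\to\infty$ with $m\geq2$. The band
\[
K_{RSS}(t)\pm x(\hat L,y)\frac{\sqrt{\hat V(t)/n}}{F_{RSS}(t)},\qquad X_{j_n:n}\leq t\leq X_{n-j_n:n},
\]
has asymptotic coverage at least $\exp(-e^{-y})$ for every sequence of matrix rankings. The coverage tends to $\exp(-e^{-y})$ under \eqref{cond}, and for every fixed consistent ranking.
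\end{theorem}

\begin{proof}
Let $L_n$ and $I_n$ be as in Theorem \ref{main} and its proof. The variable $n\min_iU_i$ and its reciprocal are $O_P(1)$, so regular variation gives $\hat L/L_n\to1$ in probability. With probability tending to one, the range of the band on the $u$ scale contains $[2j_n/n,1-2j_n/n]$ and lies in $J=[j_n/(2n),1-j_n/(2n)]$. The omitted part of $I_n$ has length $o(L_n)$ by \eqref{dens}, so it is negligible by Theorem \ref{univ}. Since $x^2=O(\log n)$, it suffices to prove that $\hat V/V=1+O_P(\log^{-3/2}n)$ uniformly on $J$.

By \eqref{jump}, $Q^2/(nV)=O(\log^{-4}n)$ on $J$. Let $|g|^2$ denote the average within-rank sample variance of a function $g$. Then $|\cdot|$ is a seminorm, and $|g|^2\leq2n^{-1}\sum_ig(U_i)^2$. By Hoeffding's representation of U-statistics, $|g_u|^2$ is a convex combination of averages of at least $n/3$ independent variables in $[0,2Q(u)^2]$. Each average has mean $V(u)$. Bernstein's inequality gives the required relative error for $|g_u|^2$ on the grid $\{i/n\}$.

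With probability tending to one, each grid cell contains at most $\log n$ observations. Within a cell, $|g_u|$ and $\sqrt V$ then change by $O_P(Q\sqrt{\log n/n})$, which is of the required relative order. Finally, estimating $K$ changes $|g_u|$ by at most
\[
|K_{RSS}-K|\sqrt{2F_{RSS}}=|T_n|\sqrt{2V/(nF_{RSS})}=O_P(\sqrt V\log^{-7/2}n).\qedhere
\]
\end{proof}

\section{Conclusion}\label{Sec5}
We have extended the limit theory of the ranked set MPL estimator from fixed set sizes and compact intervals to all set sizes and the whole half-line. Under good ranking, the largest standardized error is governed by the left tail when $k\ll\log^2n$, and by the body of the distribution when $k\gg\log^2n$. In the second regime its limit law and normalizing constants do not depend on $F$. This law persists when $d=o(\sqrt k/\log k)$, and can fail when $d$ is of that exact order.

The explicit laws require condition (A) and, for unbounded $k$, a matrix ranking. For other consistent rankings, Theorem \ref{univ} gives a Gaussian approximation and a one-sided bound. Convergence to extreme value limits is typically slow, and we have not assessed the bands in small samples.

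{\small
\begin{thebibliography}{99}
\bibitem[Asadi and Berred(2012)]{Asadi} Asadi, M., \& Berred, A. (2012). Properties and estimation of the mean past lifetime. \textit{Statistics}, \textbf{46}, 405--417.

\bibitem[Bickel and Rosenblatt(1973)]{BR} Bickel, P. J., \& Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. \textit{The Annals of Statistics}, \textbf{1}, 1071--1095.

\bibitem[Bohn and Wolfe(1994)]{BW} Bohn, L. L., \& Wolfe, D. A. (1994). The effect of imperfect judgment rankings on properties of procedures based on the ranked-set samples analog of the Mann--Whitney--Wilcoxon statistic. \textit{Journal of the American Statistical Association}, \textbf{89}, 168--176.

\bibitem[Chernozhukov et al.(2017)]{CCK} Chernozhukov, V., Chetverikov, D., \& Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \textit{The Annals of Probability}, \textbf{45}, 2309--2352.

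\bibitem[Cs\"org\H{o} and Zitikis(1996)]{CZ} Cs\"org\H{o}, M., \& Zitikis, R. (1996). Mean residual life processes. \textit{The Annals of Statistics}, \textbf{24}, 1717--1739.

\bibitem[Darling and Erd\H{o}s(1956)]{DE} Darling, D. A., \& Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \textit{Duke Mathematical Journal}, \textbf{23}, 143--155.

\bibitem[D\"umbgen and Zamanzade(2020)]{DZ} D\"umbgen, L., \& Zamanzade, E. (2020). Inference on a distribution function from ranked set samples. \textit{Annals of the Institute of Statistical Mathematics}, \textbf{72}, 157--185.

\bibitem[Eicker(1979)]{Eicker} Eicker, F. (1979). The asymptotic distribution of the suprema of the standardized empirical processes. \textit{The Annals of Statistics}, \textbf{7}, 116--138.

\bibitem[Hall and Wellner(2017)]{HW} Hall, W. J., \& Wellner, J. A. (2017). Estimation of mean residual life. arXiv:1707.02484.

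\bibitem[Huang(1997)]{Huang} Huang, J. (1997). Asymptotic properties of the NPMLE of a distribution function based on ranked set samples. \textit{The Annals of Statistics}, \textbf{25}, 1036--1049.

\bibitem[Jaeschke(1979)]{Jaeschke} Jaeschke, D. (1979). The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \textit{The Annals of Statistics}, \textbf{7}, 108--115.

\bibitem[McIntyre(1952)]{McIntyre} McIntyre, G. A. (1952). A method for unbiased selective sampling, using ranked sets. \textit{Australian Journal of Agricultural Research}, \textbf{3}, 385--390.

\bibitem[Mittal and Ylvisaker(1975)]{MY} Mittal, Y., \& Ylvisaker, D. (1975). Limit distributions for the maxima of stationary Gaussian processes. \textit{Stochastic Processes and their Applications}, \textbf{3}, 1--18.

\bibitem[Parvardeh(2015)]{Parvardeh} Parvardeh, A. (2015). A note on the asymptotic distribution of the estimation of the mean past lifetime. \textit{Statistical Papers}, \textbf{56}, 205--215.

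\bibitem[Pickands(1969)]{Pickands} Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \textit{Transactions of the American Mathematical Society}, \textbf{145}, 51--73.

\bibitem[Royen(2014)]{Royen} Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \textit{Far East Journal of Theoretical Statistics}, \textbf{48}, 139--145.

\bibitem[Stokes and Sager(1988)]{Stokes} Stokes, S. L., \& Sager, T. W. (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \textit{Journal of the American Statistical Association}, \textbf{83}, 374--381.

\bibitem[Zamanzade et al.(2019)]{MRL} Zamanzade, E., Parvardeh, A., \& Asadi, M. (2019). Estimation of mean residual life based on ranked set sampling. \textit{Computational Statistics \& Data Analysis}, \textbf{135}, 35--55.

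\bibitem[Zamanzade et al.(2021)]{Source} Zamanzade, E., Asadi, M., Parvardeh, A., \& Zamanzade, E. (2021). A ranked-based estimator of the mean past lifetime with its application. arXiv:2105.09748.
\end{thebibliography}
}
\end{document}
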